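# How Much Transitivity Does Local Search Need? Sharp Runtime Bounds from Integer Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised Local Search (RLS) can order a directed acyclic graph (DAG) topologically by minimising the number of back arcs. It is known to need polynomial time if all transitive arcs are present, and weakly exponential time on a graph that has none. We determine what happens in between. If $s$ transitive arcs are missing from a DAG with $n$ vertices, RLS finishes in expected time $n^{O(1)}\exp(\pi\sqrt{2s/3})$, and the constant $\pi\sqrt{2/3}$ is optimal. In the worst case, polynomial time therefore survives the loss of $O(\log^2 n)$ arcs and no more. If instead each transitive arc is present independently with probability $p=\omega(1/n)$, the known hard instance takes time $n^{\pm O(1)}\exp((\pi^2/6+o(1))/p)$, and no DAG takes longer than $\exp(O(p^{-1}\log^2 n))$. Both constants come from the theory of integer partitions: the missing arcs that a permutation inverts form a Young diagram, and the time RLS spends on a plateau is governed by the number of these diagrams.

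## 1 Introduction

Evolutionary algorithms for graph ordering problems see their input only through an objective function. For the Feedback Arc Set problem, this function counts the arcs that point backwards. On a DAG, its minima are the topological orderings. Adding a transitive arc does not change these minima, but it does change the landscape around them.

Anonymous (2027) showed that the effect can be drastic. RLS with jump mutations orders every transitively closed DAG in polynomial time, but needs expected time $\exp(\Omega(n^{1/3}))$ on the *double star*, a tree with two inner vertices. The authors overcome this obstacle by linkage learning, and their experiments show plain RLS deteriorating as transitive information is withheld. Their theorems on plain RLS cover the two extremes. We ask about the range between them: *how many transitive arcs can RLS do without, and what does their absence cost?*

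We first let an adversary choose which $s$ arcs are missing. We prove an upper bound of $n^{O(1)}\exp(\pi\sqrt{2s/3})$ for all DAGs, and construct DAGs that attain the constant in the exponent from a uniformly random start. Our method also shows that the double star takes time $2^n$ up to polynomial factors, and that no DAG on $n$ vertices is harder.

We then let chance choose. When each transitive arc of the double star is present with probability $p$, the logarithm of the runtime is $(\pi^2/6+o(1))/p\pm O(\log n)$. Thus, $\Theta(n^2/\log n)$ random arcs are needed to make the instance easy, although fewer than $n/2$ well-chosen arcs suffice.

**Related Work.** The closest results are Theorems 3.1 and 3.2 of Anonymous (2027), described above. Scharnow et al. (2004) initiated the runtime analysis of sorting, and we adapt one of their drift arguments. Baumann et al. (2026) and Bierwirth et al. (2026) give tight bounds for sorting with several operators. We are not aware of earlier runtime bounds in terms of the number or density of missing arcs. In satisfiability, Wei & Selman (2002) used implied constraints to accelerate random walks.

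Our upper bounds use the rapid mixing of the chain of Karzanov & Khachiyan (1991) on linear extensions. Our lower bounds use a form of the return time identity of Kac (1947). Corwin & Parekh (2020) proved that a partition of $s$ can have $\exp((\pi\sqrt{2/3}-o(1))\sqrt s)$ subpartitions, and Lemma B.2 is a quantitative version of that fact. The Euler product behind $\pi^2/6$ also occurs in the study of random graph orders (Alon et al., 1994).

## 2 Preliminaries

Let $G=(V,E)$ be a DAG with $n$ vertices. We denote permutations of $V$ by $\sigma$ and $\tau$, and reserve $\pi$ for the constant. An arc $(v,u)$ is a *back arc* if $u$ precedes $v$, and $f(\sigma)$ is the number of back arcs of $\sigma$. Let $\mathrm{Ord}(G)$ be the set of topological orderings and $Z(G)=|\mathrm{Ord}(G)|$. A pair $(x,y)\notin E$ of distinct vertices is a *missing arc* if $G$ has a directed path from $x$ to $y$.

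In each step, RLS draws one of the $M=n(n-1)$ pairs $(i,j)$ of distinct positions uniformly. This *proposal* asks to *jump* the vertex at position $i$ to position $j$, shifting the vertices in between. It is accepted if $f$ does not increase. The start is uniformly random unless stated otherwise, and $T$ is the number of evaluations until $f=0$. Since $(j,i)$ undoes $(i,j)$, transition probabilities between permutations of equal fitness are symmetric.

We call a DAG *bridged* if it has an arc $e=(\ell,r)$ such that every other vertex is an in-neighbour of $\ell$ (*blue*) or an out-neighbour of $r$ (*red*). For a bridged DAG we put
$$\Lambda(G)=Z(G-e)/Z(G).$$
The double star $D_n$, for $n=2k+2$, is the bridged DAG with $k$ blue vertices, $k$ red vertices and no further arcs.

A *(Young) diagram* is a finite set $\lambda\subseteq\{1,2,\dots\}^2$ of *cells* that is closed under decreasing either coordinate. Its $i$-th row has length $\lambda_i$. Diagrams with $j$ cells correspond to partitions of $j$, and a box $[a]\times[b]$ contains $\binom{a+b}{a}$ diagrams. For $\theta>0$, Euler's product formula gives
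$$\ln\sum_\lambda \exp(-\theta|\lambda|)=-\sum_{j\ge1}\ln(1-\exp(-\theta j))\le-\frac1\theta\int_0^\infty\ln(1-\exp(-x))\,dx=\frac{\pi^2}{6\theta}.\tag{1}$$
Taking $\theta=\pi/\sqrt{6j}$ shows that at most $\exp(\pi\sqrt{2j/3})$ diagrams have at most $j$ cells. We also use three published results.

**(F1)** There are $\Theta(j^{-1})\exp(\pi\sqrt{2j/3})$ diagrams with $j$ cells (Hardy & Ramanujan, 1918). All but an $o(1)$ fraction of them have at most $\sqrt j\ln j$ rows, and likewise columns (Erdős & Lehner, 1941).

**(F2)** Consider the chain on $\mathrm{Ord}(H)$, for an $n$-vertex DAG $H$, that picks two consecutive positions uniformly and swaps them with probability $1/2$ if the result is in $\mathrm{Ord}(H)$. It has mixing time $O(n^3\log n)$ (Wilson, 2004), and hence spectral gap $\Omega(1/(n^3\log n))$. That is, there is $\gamma=\Omega(1/(n^2\log n))$ such that every $g\colon\mathrm{Ord}(H)\to\mathbb R$ with mean $\bar g$ satisfies
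$$\sum_{\sigma\sim\tau}(g(\sigma)-g(\tau))^2\ge\gamma\sum_\sigma(g(\sigma)-\bar g)^2.$$
The left sum runs over unordered pairs that differ by one such swap.

**(F3)** The random-to-random shuffle of $k$ cards, which moves a uniformly chosen card to a uniformly chosen position, has mixing time $O(k\log k)$ (Diaconis & Saloff-Coste, 1993).

## 3 Few missing arcs keep RLS fast

We start with an upper bound that holds for every DAG.

**Theorem 3.1.** *Let $G$ be a DAG with $n$ vertices and $s$ missing arcs. From every initial permutation,*
$$\mathrm E(T)=O\Big(n^8\min\big\{\exp(\pi\sqrt{2s/3}),\,2^n\big\}\Big).$$
*If there are no sets $X,Y$ of $d\ge 1$ vertices each such that all pairs in $X\times Y$ are missing arcs, then also $\mathrm E(T)=O(n^{2d+8})$.*

The proof has two steps, both carried out in Appendix A. The first replaces the search process by a counting problem. For a non-empty set $F\subseteq E$, let
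$$\beta(F)=\min_{e\in F}\frac{Z(G-F)}{Z(G-F+e)},\qquad \beta_c=\max_{1\le|F|\le c}\beta(F).$$
Thus, in a random topological ordering of $G-F$, some arc of $F$ points forwards with probability $1/\beta(F)$.

**Lemma 3.2.** *From every permutation with at most $c$ back arcs, $\mathrm E(T)=O(n^8\beta_c)$.*

The second step solves the counting problem. Fix a topological ordering of $G$, and let $e=(v,u)$ be an arc of $F$ whose ends are furthest apart in it. Let $A$ consist of $v$ and its ancestors in $G-F$, and let $B$ consist of $u$ and its descendants in $G-F$. These sets are disjoint because $G$ is acyclic.

In every $\sigma\in\mathrm{Ord}(G-F+e)$, all of $A$ precedes all of $B$. Number the vertices of $A$ from right to left as $a_1=v,a_2,\dots$, and those of $B$ from left to right as $b_1=u,b_2,\dots$. We call a diagram $\lambda\subseteq[|A|]\times[|B|]$ *free for $\sigma$* if $(a_i,b_j)$ is a missing arc of $G$ for every cell $(i,j)\ne(1,1)$ of $\lambda$.

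**Lemma 3.3.** *The ratio $Z(G-F)/Z(G-F+e)$ is at most the average number of free diagrams over all $\sigma\in\mathrm{Ord}(G-F+e)$. Equality holds if $A\cup B=V$.*

*Proof of Theorem 3.1.* By the two lemmas, it suffices to count free diagrams. Each has at most $s+1$ cells, so by (1) there are $O(\exp(\pi\sqrt{2s/3}))$ of them. There are also at most $\binom{|A|+|B|}{|A|}\le2^n$. Under the last hypothesis, no free diagram contains the cell $(d+1,d+1)$. It is then determined by the lengths of its first $d$ rows and first $d$ columns, which leaves at most $n^{2d}$ possibilities. □

## 4 The constant in the exponent is optimal

The double star has about $n^2/4$ missing arcs, so by Theorem 3.1 its runtime is at most $\exp((\ln4+o(1))\sqrt s)$. Since $\ln 4\approx1.39$ and $\pi\sqrt{2/3}\approx2.57$, a matching lower bound needs a different instance.

**Theorem 4.1.** *For every sufficiently large $s$, there is a DAG with $O(\sqrt s\log s)$ vertices and at most $s$ missing arcs on which*
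$$\mathrm E(T)\ge\exp\big(\pi\sqrt{2s/3}-O(s^{1/3}\log^2s)\big).$$

*Proof Sketch (Full proof in Appendix B).* We use a bridged DAG with a blue chain and a red chain. The arcs missing between the chains form a diagram $\mu$ with nearly the largest possible number of subdiagrams. Each subdiagram describes an interleaving of the chains in which $(\ell,r)$ is the only back arc. By symmetry of the transitions, the expected time to leave this plateau is essentially its size divided by the number of its exits.

It remains to show that RLS enters the plateau, that is, it sorts both chains without repairing $(\ell,r)$. We attach a few leaves to $\ell$ and to $r$. These keep jumping close to their centre, which makes it unlikely that the centres can jump towards each other. □

For graphs of a prescribed size, we obtain the following threshold.

**Corollary 4.2.** *The worst-case expected optimisation time over all DAGs with $n$ vertices and at most $s(n)$ missing arcs is polynomial in $n$ if and only if $s(n)=O(\log^2n)$.*

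## 5 Randomly missing arcs

For $0<p\le1$, let $G_p$ arise from $G$ by adding each missing arc independently with probability $p$. The graph is drawn once, before the run, and $\mathrm E(T)$ refers to the randomness of RLS only. Full proofs for this section are in Appendix C.

**Theorem 5.1.** *For every DAG $G$ with $n$ vertices, $G_p$ has both of the following properties with probability $1-O(1/n)$.*

*(a) From every initial permutation, $\mathrm E(T)\le\exp(O(p^{-1}\log^2n))$.*

*(b) For all $c\ge1$, from every permutation with at most $c$ back arcs, $\mathrm E(T)=O(n^{3c+8}\exp(\pi^2/(6p)))$.*

For the double star, we can determine the effect of any set of added arcs.

**Theorem 5.2.** *Let $H$ arise from $D_n$ by adding an arbitrary set of missing arcs. Then $\mathrm E(T)=n^{\pm O(1)}\Lambda(H)$, with absolute constants.*

If nothing is added, then $\Lambda=\binom n{n/2}$. This raises the bound $\exp(\Omega(n^{1/3}))$ of Anonymous (2027) to $2^nn^{-O(1)}$, which matches Theorem 3.1. If we add the $k$ arcs from the blue vertices to $r$, every free diagram has at most one row, and the runtime is polynomial. Random arcs are far less effective.

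**Theorem 5.3.** *Let $np\to\infty$. With probability $1-o(1)$, the runtime on $(D_n)_p$ satisfies*
$$\ln\mathrm E(T)=\frac{\pi^2/6+o(1)}p\pm O(\log n).$$
*In this range, it is therefore polynomial if and only if $p=\Omega(1/\log n)$.*

*Proof Sketch.* A non-empty diagram $\lambda$ is free with probability $(1-p)^{|\lambda|-1}$, so (1) bounds the expectation of $\Lambda$. The diagrams that dominate this sum involve few vertices compared with $n$. Averaging over the orderings of one typical graph therefore has nearly the same effect as averaging over graphs. □

**Limitations.** Our lower bounds concern expected times, and we have not optimised the polynomial factors. For general DAGs and arbitrary starts, the exponents in Theorems 5.1(a) and 5.3 differ by a factor of order $\log^2n$. In particular, we do not know whether a constant $p$ makes every DAG solvable in polynomial time.

## 6 Conclusions

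Missing transitive arcs slow RLS down because they let the ancestors and descendants of a back arc interleave at no cost. These interleavings are Young diagrams. Counting them gives the exact exponential rate for adversarially missing arcs, and for randomly missing arcs on the double star. The two settings differ widely. Slightly more than $\log^2n$ badly placed omissions rule out polynomial time, whereas the double star tolerates the random loss of all but a $1/\log n$ fraction of its transitive arcs. Whether every DAG is similarly tolerant remains open.

## A Omitted proofs of Section 3

*Proof of Lemma 3.2.* Fix a fitness level $j\in[c]$, and let $K$ be the transition matrix of RLS restricted to the permutations with $f=j$. It is symmetric and non-negative. The probability of a strict improvement from $\sigma$ is $x(\sigma)=1-\sum_\tau K(\sigma,\tau)$. Every real function $g$ on the level satisfies
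$$\langle g,(I-K)g\rangle=\sum_{\{\sigma,\tau\}}K(\sigma,\tau)(g(\sigma)-g(\tau))^2+\sum_\sigma x(\sigma)g(\sigma)^2.\tag{2}$$

Partition the level into the classes $C_F$ of permutations whose set of back arcs is exactly $F$. Then $C_F\subseteq\mathrm{Ord}(G-F)$, and every other member of $\mathrm{Ord}(G-F)$ has fewer than $j$ back arcs. Define $g_F$ on $\mathrm{Ord}(G-F)$ to equal $g$ on $C_F$ and $0$ elsewhere.

Consider a pair $\sigma\sim\tau$ in $\mathrm{Ord}(G-F)$. If both lie in $C_F$, then $K(\sigma,\tau)\ge1/M$. If only $\sigma$ does, the swap is an improvement and contributes at least $1/M$ to $x(\sigma)$. Hence (2) is at least
$$\frac1M\sum_F\ \sum_{\sigma\sim\tau}(g_F(\sigma)-g_F(\tau))^2\ \ge\ \frac\gamma M\sum_F\ \sum_{\sigma}(g_F(\sigma)-\bar g_F)^2,$$
where the inner sums range over $\mathrm{Ord}(G-F)$ and we used (F2). By the Cauchy–Schwarz inequality,
$$\sum_\sigma(g_F(\sigma)-\bar g_F)^2=\|g_F\|^2-\frac{\big(\sum_{\sigma\in C_F}g(\sigma)\big)^2}{Z(G-F)}\ge\Big(1-\frac{|C_F|}{Z(G-F)}\Big)\|g_F\|^2.$$
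For each $e\in F$, the set $\mathrm{Ord}(G-F+e)$ lies in $\mathrm{Ord}(G-F)\setminus C_F$. So the last bracket is at least $1/\beta(F)\ge1/\beta_c$.

It follows that the largest eigenvalue of $K$ is at most $1-\delta$, where $\delta=\gamma/(M\beta_c)$. As $K$ is symmetric and non-negative, this eigenvalue is its operator norm. From any $\sigma$, the probability of staying on the level for $t$ steps is thus
$$(K^t\mathbf 1)(\sigma)\le\|K^t\mathbf 1\|\le(1-\delta)^t\sqrt{n!}.$$
The expected time on the level is therefore $O(\delta^{-1}n\log n)=O(\beta_cn^5\log^2n)$. There are fewer than $n^2$ levels. □

*Proof of Lemma 3.3.* Every pair $(a,b)\in A\times B$ is joined by a path of $G$ through $e$. If $(a,b)\ne e$, its ends are further apart than those of $e$ in the fixed topological ordering, so $(a,b)\notin F$. Each such pair is therefore an arc of $G-F$ or a missing arc of $G$.

Given $\tau\in\mathrm{Ord}(G-F)$, construct $\sigma$ as follows. Leave all vertices outside $A\cup B$ in place. Fill the remaining positions first with $A$ and then with $B$, keeping the internal order of both sets. Vertices of $A$ move weakly to the left, and vertices of $B$ move weakly to the right. No arc of $G-F$ enters $A$ or leaves $B$, so $\sigma\in\mathrm{Ord}(G-F+e)$.

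The set $\lambda=\{(i,j): b_j\text{ precedes }a_i\text{ in }\tau\}$ is a diagram. It is free for $\sigma$, because $\tau$ inverts no arc of $G-F$. The pair $(\sigma,\lambda)$ determines $\tau$, which proves the inequality.

If $A\cup B=V$, then conversely every diagram that is free for $\sigma$ describes an interleaving of $A$ and $B$ that respects all arcs of $G-F$. The map is then a bijection. □

## B Full proof of the lower bound (Theorem 4.1)

We first bound the time needed to leave the final plateau of any bridged DAG (Lemma B.1). We then construct the instance (Lemma B.2) and show that RLS reaches its plateau (Lemma B.3).

For a bridged DAG, we use three sets of permutations:

- $\Omega$ contains those whose only back arc is $e=(\ell,r)$.
- $\partial\subseteq\Omega$ contains those with at most one red vertex, or at most one blue vertex, between $r$ and $\ell$.
- $\Gamma\subseteq\partial$ contains those in which $r$ and $\ell$ are consecutive.

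In every topological ordering, $\ell$ and $r$ are consecutive, and swapping them gives a bijection to $\Gamma$. Hence $|\Omega|\ge|\Gamma|=Z(G)$. Together with $|\Omega|=Z(G-e)-Z(G)$, this gives $|\Omega|\ge\Lambda|\Gamma|/2$.

Let $h(\sigma)$ be the expected time to leave $\Omega$ from $\sigma$, which is finite by Theorem 3.1. Conditioning on the first step shows that
$$h(\sigma)\ge n^{-2}h(\tau)\quad\text{whenever $\sigma,\tau\in\Omega$ differ by one jump.}\tag{3}$$

**Lemma B.1** (Leaving the plateau)**.** *In every bridged DAG, the following holds.*

*(a) Every accepted jump that leaves $\Omega$ starts in $\partial$.*

*(b) From every $\sigma\in\partial$, at most two jumps inside $\Omega$ lead to $\Gamma$. In particular, $|\partial|/|\Omega|\le2n^4/\Lambda$.*

*(c) The average of $h$ over $\Gamma$ is at least $\Lambda/(2n^8)$, and $\min_\Omega h\ge n^{-4}\min_\Gamma h$.*

*Proof.* (a) After such a jump, $f\le1$ and $e$ points forwards. So $r$ has jumped over $\ell$ or vice versa. In the first case, every red vertex between them has become the head of a back arc, so there was at most one. The second case is symmetric.

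(b) By symmetry, suppose that at most one red vertex lies between $r$ and $\ell$. If there is one, jump it directly behind $\ell$. Then jump $r$ directly in front of $\ell$. By acyclicity, neither vertex passes one of its out-neighbours, so both jumps stay in $\Omega$. At most $(M+1)^2\le n^4$ permutations are within two jumps of a given one, so $|\partial|\le n^4|\Gamma|$.

(c) Let $K$ be the transition matrix restricted to $\Omega$, and let $x=(I-K)\mathbf 1$ be the vector of exit probabilities. We have $(I-K)h=\mathbf 1$. By symmetry of $K$, followed by (a), (b) and (3),
$$|\Omega|=\langle\mathbf 1,(I-K)h\rangle=\langle x,h\rangle\le\sum_{\sigma\in\partial}h(\sigma)\le n^8\sum_{\sigma\in\Gamma}h(\sigma).$$
This proves the first claim. RLS visits $\partial$ before it leaves $\Omega$, so $\min_\Omega h\ge\min_\partial h$. The second claim now follows from (b) and (3). □

For large $s$, let $\kappa=\lceil s^{1/3}\rceil$, and let $N$ be the least multiple of $\kappa$ with $N\ge\sqrt s\ln s$. Put $n=2(N+\kappa+1)$.

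**Lemma B.2** (A diagram with many subdiagrams)**.** *There is a diagram $\mu\subseteq[N]^2$ with $|\mu|\le s-(\kappa+1)n$ that contains at least $\exp(\pi\sqrt{2s/3}-O(s^{1/3}\log s))$ diagrams.*

*Proof.* Let $s'=s-(\kappa+1)n-2N\kappa$, so that $\sqrt{s'}=\sqrt s-O(s^{1/3}\log s)$. By (F1), the box $[N]^2$ contains $\Omega(s^{-1})\exp(\pi\sqrt{2s'/3})$ diagrams with $s'$ cells.

Cut the box into blocks of size $\kappa\times\kappa$, and round each of these diagrams up to the union of the blocks it meets. On each diagonal of blocks, at most one block is met without being contained in the diagram. There are fewer than $2N/\kappa$ diagonals, so rounding adds at most $2N\kappa$ cells. There are at most $4^{N/\kappa}=\exp(O(s^{1/6}\log s))$ rounded diagrams. Let $\mu$ be the one that occurs most often. □

**The instance.** The bridged DAG $G$ has blue vertices $x_1,\dots,x_N$, red vertices $y_1,\dots,y_N$, and $\kappa$ further vertices of each colour, called *leaves*. In addition to the arcs of the double star, it has

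- the arcs $(x_j,x_i)$ and $(y_i,y_j)$ for all $i<j$, and
- the arcs $(x_i,y_j)$ for all $(i,j)\in[N]^2\setminus\mu$.

In $G-e$, the vertex $\ell$ is a sink and $r$ is a source. Since $\mu$ is a diagram, $G-e$ is transitively closed. Every missing arc of $G$ therefore runs from $\ell$ or a blue vertex to $r$ or a red vertex. Their number is at most
$$|\mu|+(N+\kappa+1)^2-N^2\le|\mu|+(\kappa+1)n\le s.$$

**Lemma B.3** (Entering the plateau)**.** *On $G$, RLS reaches $\Omega$ with probability at least $\exp(-O(n\kappa^{-1/2}\log n))$.*

*Proof.* With probability $1/M$, the run starts with $r$ first and $\ell$ last. Fix such a start.

Call a proposal *inward* if it jumps $\ell$ to the left or $r$ to the right. Call it *forbidden* if it is inward and would be accepted. Let $w(\sigma)\le2/n$ be the fraction of proposals that are forbidden at $\sigma$. The *restricted process* is RLS with proposals drawn uniformly from those that are not forbidden. Each of these has probability between $1/M$ and $2/M$. In this process, $r$ and all blue leaves stay left of $\ell$, and all red leaves stay right of $r$. We run it for $t_0=\lceil M\ln(4n^2)\rceil$ steps and denote its states by $\sigma_t$.

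**Step 1: the restricted process reaches $\Omega$.** Let $(v,u)$ be a back arc of $G-e$, let $W$ be the set of vertices between $u$ and $v$, and let $(\alpha_{xy})$ be the adjacency matrix of $G-e$. As in the analysis of sorting by Scharnow et al. (2004), consider jumping $u$ to the position of $v$, and jumping $v$ to the position of $u$. These jumps change the number of back arcs of $G-e$ by
$$-1+\sum_{z\in W}(\alpha_{uz}-\alpha_{zu})\qquad\text{and}\qquad-1+\sum_{z\in W}(\alpha_{zv}-\alpha_{vz}).$$
Transitivity gives $\alpha_{uz}\le\alpha_{vz}$ and $\alpha_{zv}\le\alpha_{zu}$. The two changes thus sum to at most $-2$, and one of them is negative.

That jump is not inward, since moving a sink left or a source right removes no back arc. So it leaves $e$ backwards, decreases $f$, and is not forbidden. Different back arcs give different proposals. Hence $f-1$ shrinks in expectation by a factor of at most $1-1/M$ per step. Initially $f\le n^2$, so Markov's inequality gives $\sigma_{t_0}\in\Omega$ with probability at least $3/4$.

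**Step 2: few proposals are forbidden.** Let $z_1,z_2$ be the two blue leaves nearest to $\ell$, at distances $g_1<g_2$, and put $g=g_2-1$. A jump of $\ell$ over both creates at least two back arcs and removes at most one. So at most $g$ jumps of $\ell$ are forbidden. We bound the one-step change of $\Phi=g_1+g_2\le2n$.

- With probability at most $6/n$, one of $\ell,z_1,z_2$ is selected. Then $\Phi$ grows by at most $2n$.
- Otherwise, the distances of $z_1$ and $z_2$ from $\ell$ grow by at most one each, so $\Phi$ grows by at most $2$.
- Within the second case, suppose that one of the other $\kappa-2$ blue leaves is sent to the position $d\in[g_2]$ places left of $\ell$. This is accepted, and the new value of $\Phi$ is at most $d+g_1+1\le\Phi+2-(g_2-d)$.

Since $\sum_{d=1}^{g_2}(g_2-d)\ge g^2/2$, the expected change is at most $14-(\kappa-2)g^2/(2M)$. Summing over $t<t_0$ and using $t_0\ge n$ gives
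$$\sum_{t<t_0}\mathrm E\big(g(\sigma_t)^2\big)\le\frac{32Mt_0}{\kappa-2}.$$
The same argument applies to $r$. By the Cauchy–Schwarz inequality, $S=\sum_{t<t_0}w(\sigma_t)$ satisfies
$$\mathrm E(S)\le\frac{2t_0}M\sqrt{\frac{32M}{\kappa-2}}=O(n\kappa^{-1/2}\log n).$$

**Step 3: back to RLS.** By Step 1 and Markov's inequality, the restricted process has $\sigma_{t_0}\in\Omega$ and $S\le4\mathrm E(S)$ with probability at least $1/2$. For any sequence of proposals of the restricted process, its probability under RLS is its probability under the restricted process times
$$\prod_{t<t_0}(1-w(\sigma_t))\ge\exp(-2S).$$
Summing over the sequences with both properties proves the lemma. □

*Proof of Theorem 4.1.* A topological ordering of $G$ is determined by the positions of the leaves, so $Z(G)\le n^{2\kappa}$.

For each diagram $\lambda\subseteq\mu$, interleave $x_N,\dots,x_1$ with $y_1,\dots,y_N$ so that $y_j$ precedes $x_i$ exactly if $(i,j)\in\lambda$. Put $r$ and the blue leaves in front, and put $\ell$ and the red leaves at the end. This gives distinct members of $\mathrm{Ord}(G-e)$. By Lemma B.2,
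$$\Lambda\ge\exp\big(\pi\sqrt{2s/3}-O(s^{1/3}\log s)\big).$$

Any two members of $\Gamma$ are connected by at most $2\kappa$ jumps inside $\Gamma$, one for each leaf. So (3) gives $\min_\Gamma h\ge n^{-4\kappa}\max_\Gamma h$, and Lemma B.1(c) yields $\min_\Omega h\ge n^{-4\kappa-12}\Lambda/2$. We multiply this by the probability from Lemma B.3. Both $\kappa\log n$ and $n\kappa^{-1/2}\log n$ are $O(s^{1/3}\log^2s)$, which proves the claim. □

*Proof of Corollary 4.2.* Sufficiency follows from Theorem 3.1. For necessity, let $j=\lfloor\min\{\sqrt s,n/2\}\rfloor$, and add $n-2j$ isolated vertices to $D_{2j}$. This graph has $j^2-1$ missing arcs. Let $\Omega'$ and $\partial'$ be the sets of permutations whose restriction to $D_{2j}$ lies in $\Omega$ and $\partial$, respectively.

A jump changes the restriction by at most one jump, and $f$ depends only on the restriction. By Lemma B.1, RLS can thus leave $\Omega'$ only from $\partial'$, and
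$$\varepsilon:=\frac{|\partial'|}{|\Omega'|}=\frac{|\partial|}{|\Omega|}\le 2n^4\Big/\binom{2j}j.$$

With probability at least $n^{-2}$, the run starts in $\Omega'$. Conditional on this, the start is uniform on $\Omega'$. The transition matrix restricted to $\Omega'$ is symmetric, so its column sums are at most one. Hence, for every $t$, the probability of having stayed in $\Omega'$ and being in $\partial'$ at time $t$ is at most $\varepsilon$. With probability at least $1/2$, RLS therefore stays for $\lfloor1/(2\varepsilon)\rfloor$ steps. This gives $\mathrm E(T)\ge4^jn^{-O(1)}$, which is not polynomially bounded unless $s=O(\log^2n)$. □

## C Omitted proofs of Section 5

*Proof of Theorem 5.1.* (a) Let $d=\lceil3p^{-1}\ln n\rceil$. For given sets $X,Y$ of size $d$, all pairs in $X\times Y$ are missing arcs of $G_p$ with probability at most $\exp(-pd^2)\le n^{-3d}$. There are at most $n^{2d}$ choices of these sets. The claim follows from the last part of Theorem 3.1.

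(b) Fix a non-empty set $F$ of arcs of the transitive closure of $G$. Choose $e\in F$ as in Lemma 3.3, using a fixed topological ordering of $G$. We apply that lemma to $G_p+F$ in order to bound
$$\rho_F=\frac{Z(G_p-F)}{Z(G_p-F+e)}.$$

The event that $A$ and $B$ equal two given sets depends only on the pairs with head in the first set or tail in the second. It does not depend on the pairs in $A\times B$. Condition on $A$, on $B$, and on all pairs outside $A\times B$. This determines $\mathrm{Ord}(G_p-F+e)$, because $e$ and the arcs inside $A$ and $B$ already force $A$ to precede $B$.

The pairs in $(A\times B)\setminus\{e\}$ remain independent, and each is missing with probability at most $1-p$. For each $\sigma$, a diagram $\lambda$ is therefore free with probability at most $\exp(-p(|\lambda|-1))$. By Lemma 3.3 and (1), $\rho_F$ has expectation at most $3\exp(\pi^2/(6p))$.

There are at most $n^{2j}$ sets $F$ of size $j$. By Markov's inequality and a union bound, with probability $1-O(1/n)$,
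$$\rho_F\le n^{3|F|}\exp(\pi^2/(6p))\quad\text{for all }F.\tag{4}$$
Now apply Lemma 3.2. □

*Proof of Theorem 5.2.* The graph $H$ is bridged. Its blue vertices are sources and its red vertices are sinks.

**Upper bound.** Suppose that $F$ contains an arc $e'\ne e$. Then $e'$ has a blue tail or a red head. Moving this vertex to the first or last position, respectively, maps $\mathrm{Ord}(H-F)$ into $\mathrm{Ord}(H-F+e')$, with at most $n$ preimages per image. So $\beta(F)\le n$. The only other set is $F=\{e\}$, for which $\beta(F)=\Lambda(H)$. Lemma 3.2 gives $\mathrm E(T)=O(n^9\Lambda(H))$.

**Lower bound.** With probability at least $1/(2M)$, the run starts with $r$ and $\ell$ at positions $k+1$ and $k+2$, and with at least $k/2$ blue vertices to their left. There are then equally many red vertices to their right.

While $r$ and $\ell$ are consecutive, call a proposal *calm* if it selects neither of them and inserts no vertex between them. In every such state, exactly $(n-2)^2=4k^2$ proposals are calm. So the first $t$ proposals are all calm with probability $(4k^2/M)^t\ge(1-3/n)^t$. Conditional on this event, each proposal is uniform among the calm ones. We condition on it for $t=t_1+2t_2=O(n\log n)$ steps, with $t_1$ and $t_2$ chosen below. This costs a factor of $n^{-O(1)}$.

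A blue vertex left of $r$ never crosses to the right, since that would create a back arc and remove none. Every leftward jump of a blue vertex is accepted. So a blue vertex right of $\ell$ always has at least $k/2$ targets left of $r$, and it crosses with probability at least $1/(8k)$ per step. The same holds for red vertices. After $t_1=\lceil8k\ln(4k)\rceil$ steps, all $2k$ vertices are on their correct side with probability at least $1/2$. The permutation then lies in $\Gamma$.

From then on, the conditioned process stays in $\Gamma$, which consists of all pairs of a blue order and a red order. With probability $1/4$ each, a step is a random-to-random move of the blue order or of the red order. Otherwise it does nothing. Let $P$ be this symmetric transition matrix.

In $t_2$ steps, each colour receives at least $t_2/8$ moves with probability $1-\exp(-\Omega(t_2))$. By (F3), there is thus some $t_2=O(n\log n)$ for which every row of $P^{t_2}$ is within total variation distance $1/4$ of uniform. For all $\sigma,\tau\in\Gamma$, the Cauchy–Schwarz inequality gives
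$$P^{2t_2}(\sigma,\tau)=\sum_{\xi\in\Gamma}P^{t_2}(\sigma,\xi)P^{t_2}(\tau,\xi)\ge\frac1{|\Gamma|}\Big(\sum_{\xi\in\Gamma}\min\{P^{t_2}(\sigma,\xi),P^{t_2}(\tau,\xi)\}\Big)^2\ge\frac1{4|\Gamma|}.$$

Altogether, after $t$ steps the unconditioned run is at each $\tau\in\Gamma$ with probability at least $n^{-O(1)}/|\Gamma|$. Lemma B.1(c) yields $\mathrm E(T)\ge n^{-O(1)}\Lambda(H)$. □

*Proof of Theorem 5.3.* Let $H=(D_n)_p$. By Theorem 5.2, it suffices to estimate $\Lambda(H)$. The upper bound is (4) for $F=\{e\}$. The lower bound is trivial when $p\ge1/\ln n$, so we may assume $p\to0$.

Fix a large constant $C$, and put $q=1-p$, $\varepsilon=C^{-2}$ and $d=\lfloor C/p\rfloor$. Then $d=o(k)$ and $q^d\to\exp(-C)$. We claim that with probability $1-o(1)$:

1. At least $(1-\varepsilon)k$ red vertices have no arc from $\ell$.
2. For every set $Y$ of at most $d$ vertices, each red or equal to $r$, at least $(1-\varepsilon)q^{|Y|}k$ blue vertices have no arc into $Y$.

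The first statement follows from Markov's inequality. In the second, the count is binomial with mean $q^{|Y|}k=\Omega(k)$. By a Chernoff bound, each $Y$ fails with probability $\exp(-\Omega(k))$. There are only $\exp(o(k))$ sets $Y$, because $d=o(k)$.

Fix a graph with both properties and a diagram $\lambda\subseteq[d]^2$. A uniform $\sigma\in\mathrm{Ord}(H)$ orders the two colour classes uniformly and independently. Reveal $b_2,\dots,b_d$ and then $a_2,\dots,a_d$, one at a time. For large $n$, each $b_j$ has no arc from $a_1=\ell$ with conditional probability at least $1-\varepsilon-d/k\ge1-2\varepsilon$. Each $a_i$ has no arc into $\{b_1,\dots,b_{\lambda_i}\}$ with conditional probability at least
$$(1-\varepsilon)q^{\lambda_i}-d/k\ge(1-2\varepsilon)q^{\lambda_i}.$$
So $\lambda$ is free for $\sigma$ with probability at least $(1-2\varepsilon)^{2d}q^{|\lambda|}$.

The equality case of Lemma 3.3 and the product formula for Gaussian binomial coefficients now give
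$$\Lambda(H)\ge(1-2\varepsilon)^{2d}\sum_{\lambda\subseteq[d]^2}q^{|\lambda|}=(1-2\varepsilon)^{2d}\prod_{j=1}^d\frac{1-q^{d+j}}{1-q^j}\ge\frac{(1-2\varepsilon)^{2d}(1-q^d)^d}{\prod_{j=1}^d(1-q^j)}.$$
Take the logarithm of the right-hand side and multiply it by $p$. The denominator yields a Riemann sum of a monotone integrable function, so the result converges to
$$2C\ln(1-2C^{-2})+C\ln(1-\exp(-C))-\int_0^C\ln(1-\exp(-x))\,dx.$$
This tends to $\pi^2/6$ as $C\to\infty$. Since $C$ was arbitrary, $\ln\Lambda(H)\ge(\pi^2/6-o(1))/p$ with probability $1-o(1)$. □
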